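# A SHORT PROOF OF A CORRECTED ERROR BOUND FOR GALERKIN PROJECTION METHODS FOR MULTIPLE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Ng [*SIAM J. Sci. Comput.*, 21 (1999), pp. 836–850] state bounds for the eigenvector components of the error when a symmetric positive definite system is projected onto the Krylov subspace $\mathcal K$ of a seed system with a different matrix $A$. Their main theorem cannot be proved as printed, because it is false: we give counterexamples of order two. We then give a short proof of a corrected theorem in the same setting of exact arithmetic, no preconditioning, and a zero initial guess. There are two corrections. The angle is measured to $A\mathcal K$ instead of $\mathcal K$. For their first method, the norm of a difference of inverses is also replaced by its standard upper bound, which equals it for shifted matrices. The proof treats both of their methods at once and works for any subspace. We also give a separate bound for the recurrence that implements the first method, since it need not produce the Galerkin approximation.

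**Key words.** multiple linear systems, seed method, Galerkin projection, Krylov subspace, error bound

**AMS subject classifications.** 65F10, 65F35

## 1. Introduction

Consider the linear systems

$$A^{(i)}x^{(i)}=b^{(i)},\qquad i=1,2, \tag{1}$$

with real symmetric positive definite $n$-by-$n$ matrices. A seed method solves the first system by the conjugate gradient (CG) method and reuses the resulting Krylov subspace to approximate $x^{(2)}$. We are interested in the components of the remaining error along the eigenvectors of $A^{(2)}$.

For equal matrices, projections of this kind were studied by Parlett [5] and Saad [7]. In [8], Smith, Peterson, and Mittra carried out the projection with the CG direction vectors, and in [2], Chan and Wan analyzed that method. In [1], Chan and Ng allowed the matrices to differ and proposed Projection Methods I and II. Their main result [1, Theorem 3.2], recalled in (5) below, bounds each component by an angle term plus terms measuring the change of matrix. Later work is surveyed in [9].

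In this paper, we look for a simple proof of that result. It cannot be had at the printed strength, for the following reasons.

- The bound for Method I fails by an arbitrarily large factor, however the angle is defined, even when the seed system is solved exactly.
- With the Euclidean angle, the bounds for both methods fail by an arbitrarily large factor, even when $A^{(1)}=A^{(2)}$.

We therefore prove a corrected statement, Theorem 3.2, for the Galerkin approximations analyzed in [1]. It has the same hypotheses and the same form as the original, and for Method I it passes through a sharper bound with only two terms. The proof uses two orthogonality relations and the Cauchy–Schwarz inequality. It needs no basis, Lanczos recurrence, or formula for a projector. We know of no earlier correction of [1, Theorem 3.2].

The ingredients are classical. The splitting of the error around the $A^{(1)}$-orthogonal projection is taken from [1]. Testing a Galerkin equation with the difference of two approximations is the argument of Strang's first lemma [10]; Gawlik and Lew [3, Theorem 2.1] use it to compare projections defined by different bilinear forms. The description of an $A$-orthogonal complement as $(A\mathcal K)^\perp$ is standard in deflation; see, for instance, [4].

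Section 2 fixes the methods and recalls the printed claim. Section 3 proves the corrected bounds and specializes them to shifts and rank-1 updates. Section 4 contains the counterexamples, and section 5 concludes.

## 2. The projection methods

As in the analysis of [1], arithmetic is exact, there is no preconditioning, and the initial guess for the second system is zero. Norms without a subscript are 2-norms. We write $\|v\|_M^2=v^TMv$ and $\kappa(M)=\|M\|\,\|M^{-1}\|$, and abbreviate

$$A=A^{(1)},\quad B=A^{(2)},\quad D=B-A,\quad x=x^{(2)},\quad b=b^{(2)}=Bx .$$

Let $\mathcal K$ be the subspace generated by $m$ CG steps on the seed system. The two methods choose $\hat x\in\mathcal K$ so that

$$\text{Method I:}\quad B\hat x-b\perp\mathcal K,\qquad\qquad \text{Method II:}\quad A\hat x-b\perp\mathcal K. \tag{2}$$

These are the approximations given by formulas (7) and (8) of [1], on which the analysis there is based.

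Let $u$ be the $A$-orthogonal projection of $x$ onto $\mathcal K$, and let $w=x-u$. The vector $w$ is called $P_m^\perp x^{(2)}$ in [1]. By definition,

$$u\in\mathcal K,\qquad Aw\perp\mathcal K,\qquad\text{or equivalently}\qquad w\perp A\mathcal K. \tag{3}$$

Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $B$, and expand $x-\hat x=\sum_k c_kq_k$. For a unit vector $q$ and a subspace $\mathcal S$, put $\sin\angle(q,\mathcal S)=\min_{z\in\mathcal S}\|q-z\|$. Define

$$\begin{aligned}
E_k&=\|w\|\sin\angle(q_k,\mathcal K), & F&=\|B^{-1}\|\,\|Dx\|,\\
G&=\|A^{-1}-B^{-1}\|\,\|Ax\|, & \hat F&=\|A^{-1}\|\,\|Dx\|.
\end{aligned} \tag{4}$$

The claim of [1, Theorem 3.2] is that, for every $k$,

$$|c_k|\le E_k+F+G\quad\text{(Method I)},\qquad |c_k|\le E_k+\hat F\quad\text{(Method II)}. \tag{5}$$

One further distinction is needed. In [1], Method I is implemented by line searches along the $A$-conjugate CG directions $p_1,\dots,p_m$:

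$$x_0=0,\qquad x_i=x_{i-1}+\eta_ip_i,\qquad \eta_i=\frac{p_i^T(b-Bx_{i-1})}{p_i^TBp_i}. \tag{6}$$

If the directions are also $B$-conjugate, and in particular if $m=1$, then $x_m=\hat x$. In general they are not, and $x_m$ can differ from $\hat x$, contrary to [1, Lemma 3.1(a)]. For example, take $m=2$ and $x=p_2$ with $p_1^TBp_2\ne0$. Then $\hat x=p_2$, whereas $\eta_1\neq0$. We treat (6) separately in Theorem 3.4. The difficulty does not arise for Method II, whose line searches use $A$ in place of $B$.

## 3. Analysis of the projection methods

We begin with the stability of a Galerkin equation.

**LEMMA 3.1.** *Let $M$ be symmetric positive definite. If $d\in\mathcal K$ and $Md-g\perp\mathcal K$, then $\|d\|\le\|M^{-1}\|\,\|g\|$.*

*Proof.* We have $\|d\|^2\le\|M^{-1}\|\,d^TMd=\|M^{-1}\|\,d^Tg\le\|M^{-1}\|\,\|d\|\,\|g\|$. $\square$

In particular, such a $d$ exists and is unique for every $g$, since it solves a square linear system with trivial kernel. The corrected versions of $E_k$ and $G$ are

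$$\tilde E_k=\|w\|\sin\angle(q_k,A\mathcal K),\qquad \tilde G=\|A^{-1}\|\,\|D\|\,\|B^{-1}\|\,\|Ax\|. \tag{7}$$

**THEOREM 3.2.** *Let $A$ and $B$ be symmetric positive definite, let $\mathcal K$ be any subspace of $\mathbb R^n$, and let $\hat x\in\mathcal K$ be defined by (2). Then the following hold for $1\le k\le n$.*

(a) *For Method I,*

$$|c_k|\le\tilde E_k+\|B^{-1}\|\,\|Dw\|\le\tilde E_k+F+\tilde G. \tag{8}$$

(b) *For Method II,*

$$|c_k|\le\tilde E_k+\hat F. \tag{9}$$

*Proof.* Put $d=\hat x-u\in\mathcal K$, so that $x-\hat x=w-d$. By (3), $q_k^Tw=(q_k-z)^Tw$ for every $z\in A\mathcal K$. Choosing $z$ nearest to $q_k$ gives

$$|c_k|\le\tilde E_k+\|d\|. \tag{10}$$

Since $b=Bx$ and $x=u+w$,

$$Bd-Dw=(B\hat x-b)+Aw,\qquad Ad-Dx=(A\hat x-b)+Aw .$$

By (2) and (3), the first vector is orthogonal to $\mathcal K$ for Method I, and the second is orthogonal to $\mathcal K$ for Method II. Lemma 3.1 gives $\|d\|\le\|B^{-1}\|\,\|Dw\|$ and $\|d\|\le\hat F$, respectively.

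It remains to prove the second inequality in (8). Since $Au-Ax\perp\mathcal K$, the lemma also gives $\|u\|\le\|A^{-1}\|\,\|Ax\|$. Hence

$$\|B^{-1}\|\,\|Dw\|\le\|B^{-1}\|\big(\|Dx\|+\|D\|\,\|u\|\big)\le F+\tilde G. \qquad\square \tag{11}$$

The two corrections correspond to two steps of the proof in [1].

First, that proof bounds the cosine of the angle between $q_k$ and $w$ by $\sin\angle(q_k,\mathcal K)$. This would be right if $w$ were orthogonal to $\mathcal K$, but $w$ is orthogonal to $A\mathcal K$. One might read the sine in [1] as the cosine of the Euclidean angle between $q_k$ and the $A$-orthogonal complement of $\mathcal K$. Under that reading $E_k$ becomes $\tilde E_k$, and (9) is exactly part (b) of the printed theorem. Part (a) remains false.

Second, let the columns of $V$ be an orthonormal basis of $\mathcal K$. The proof in [1] needs

$$\|(V^TAV)^{-1}-(V^TBV)^{-1}\|\le\|A^{-1}-B^{-1}\|, \tag{12}$$

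which fails in Example 1 below. Our $\tilde G$ is the usual upper bound for $G$ obtained from $A^{-1}-B^{-1}=A^{-1}DB^{-1}$. Alternatively, one can keep $G$ and pay a factor.

**COROLLARY 3.3.** *In the setting of Theorem 3.2, Method I satisfies*

$$|c_k|\le\tilde E_k+F+\sqrt{\kappa(A)\kappa(B)}\;G .$$

*If $A\mathcal K=\mathcal K$, as happens when CG solves the seed system exactly, then*

$$|c_k|\le E_k+F+\sqrt{\kappa(B)}\;G \tag{13}$$

*for Method I, and the printed bound $|c_k|\le E_k+\hat F$ holds for Method II.*

*Proof.* For Method I, write $d=d_1-d_2$, where $d_1,d_2\in\mathcal K$ satisfy $Bd_1-Dx\perp\mathcal K$ and $Bd_2-Du\perp\mathcal K$. Lemma 3.1 gives $\|d_1\|\le F$.

Next, $Du=Bz$ with $z=(A^{-1}-B^{-1})Au$, so $d_2$ is the $B$-orthogonal projection of $z$ onto $\mathcal K$. Thus $\|d_2\|_B\le\|z\|_B$, and

$$\|d_2\|\le\sqrt{\kappa(B)}\,\|A^{-1}-B^{-1}\|\,\|Au\|.$$

From $\|u\|_A\le\|x\|_A$ we get $\|Au\|\le\sqrt{\kappa(A)}\,\|Ax\|$, and (10) yields the first claim.

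If $A\mathcal K=\mathcal K$, then $\tilde E_k=E_k$. Moreover $Au\perp Aw$, so $\|Au\|\le\|Ax\|$. The remaining claims follow from (10) and (9). $\square$

Example 1 shows that the factor $\sqrt{\kappa(B)}$ in (13) has the best possible order. We now turn to the recurrence (6).

**THEOREM 3.4.** *Let $A$ and $B$ be symmetric positive definite, let $p_1,\dots,p_m$ be an $A$-conjugate basis of $\mathcal K$, and let $x_m$ be given by (6). Let $u_i$ be the $A$-orthogonal projection of $x$ onto $\operatorname{span}\{p_1,\dots,p_i\}$, and put $w_i=x-u_i$. Then*

$$|q_k^T(x-x_m)|\le\tilde E_k+\|B^{-1}\|\Big(\sum_{i=1}^m\|Dw_i\|^2\Big)^{1/2}\le\tilde E_k+\sqrt m\,(F+\tilde G).$$

*Proof.* Put $u_0=0$ and $d_i=x_i-u_i$. The line search gives $p_i^TB(x-x_i)=0$, and $p_i^TAw_i=0$. Therefore

$$p_i^TBd_i=p_i^TBw_i=p_i^TDw_i .$$

By conjugacy, $d_i-d_{i-1}$ is a multiple of $p_i$. Hence $d_i$ and $d_{i-1}$ have the same component $B$-orthogonal to $p_i$, and the Pythagorean theorem gives

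$$\|d_i\|_B^2\le\|d_{i-1}\|_B^2+\frac{(p_i^TDw_i)^2}{p_i^TBp_i}\le\|d_{i-1}\|_B^2+\|B^{-1}\|\,\|Dw_i\|^2 .$$

Sum over $i$, using $d_0=0$ and $\|d_m\|^2\le\|B^{-1}\|\,\|d_m\|_B^2$. The first inequality then follows from (10), whose proof applies with $x_m$ and $d_m$ in place of $\hat x$ and $d$. For the second, apply (11) to each $w_i$. $\square$

### 3.1. Special cases

We apply Theorem 3.2 to the two families considered in [1].

*Case 1.* Let $B=A+\sigma I$. The matrices have common eigenvectors, ordered in the same way, so

$$\|A^{-1}-B^{-1}\|=|\sigma|\,\|A^{-1}B^{-1}\|=|\sigma|\,\|A^{-1}\|\,\|B^{-1}\|.$$

Thus $\tilde G=G$, and only the angle in (5) needs to be corrected.

The corrected angle is no harder to estimate, because $A\mathcal K$ is itself a Krylov subspace. The argument below is Saad's Chebyshev estimate [6], applied to the starting vector $Ab^{(1)}$. The same starting vector appears in the estimate of Chan and Wan quoted in [1, Lemma 3.3].

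**COROLLARY 3.5.** *Let $A$ and $B=A+\sigma I$ be symmetric positive definite, and let*

$$\mathcal K=\operatorname{span}\{b^{(1)},Ab^{(1)},\dots,A^{m-1}b^{(1)}\}.$$

*Suppose that $Aq_j=\lambda_jq_j$ with $\lambda_1<\dots<\lambda_n$, that $k\le\min(m,n-2)$, and that $q_k^Tb^{(1)}\ne0$. Let $\theta_k$ be the acute angle between $q_k$ and $Ab^{(1)}$, and put*

$$\tau_k=\frac{\lambda_{k+1}-\lambda_k}{\lambda_n-\lambda_{k+1}},\qquad
\omega_k=\frac1{T_{m-k}(1+2\tau_k)}\prod_{\nu<k}\frac{\lambda_n-\lambda_\nu}{\lambda_k-\lambda_\nu},$$

*where $T_j$ is the $j$th Chebyshev polynomial. Then*

(a) *for Method I, $\;|c_k|\le\|w\|\big(\omega_k\tan\theta_k+|\sigma|\,\|B^{-1}\|\big)$;*

(b) *for Method II, $\;|c_k|\le\|w\|\,\omega_k\tan\theta_k+|\sigma|\,\|A^{-1}\|\,\|x\|$.*

*Proof.* The polynomial

$$\pi(t)=T_{m-k}\Big(1+2\,\frac{\lambda_{k+1}-t}{\lambda_n-\lambda_{k+1}}\Big)\prod_{\nu<k}(t-\lambda_\nu)$$

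has degree $m-1$. It vanishes at $\lambda_j$ for $j<k$ and satisfies $|\pi(\lambda_j)|\le\omega_k\,\pi(\lambda_k)$ for $j>k$. Hence the vector $\pi(A)Ab^{(1)}\in A\mathcal K$ makes an angle with $q_k$ whose tangent is at most $\omega_k\tan\theta_k$. It follows that $\tilde E_k\le\|w\|\,\omega_k\tan\theta_k$. Now use (8) and (9) with $D=\sigma I$. $\square$

*Case 2.* Let $B=A+\rho rr^T$ with $\|r\|=1$. Then $\|Dw\|=|\rho|\,|r^Tw|$, and (3) gives $|r^Tw|\le\|w\|\sin\angle(r,A\mathcal K)$. For Method I, (8) therefore yields

$$|c_k|\le\|w\|\big(\sin\angle(q_k,A\mathcal K)+|\rho|\,\|B^{-1}\|\sin\angle(r,A\mathcal K)\big).$$

For Method II, (9) holds with $\hat F=|\rho|\,\|A^{-1}\|\,|r^Tx|$.

## 4. Counterexamples

In both examples $n=2$, $m=1$, and CG starts from zero. In particular, the recurrence (6) and the Galerkin condition (2) give the same approximation for Method I. We write $e_1=(1,0)^T$.

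*Example 1 (the term $G$).* For $N\ge11$, take

$$A=\begin{pmatrix}1&0\\0&N\end{pmatrix},\quad y=\begin{pmatrix}1\\-N\end{pmatrix},\quad B=A+yy^T,\quad b^{(1)}=e_1,\quad x=\begin{pmatrix}N\\1\end{pmatrix}.$$

One CG step solves the seed system exactly, and $\mathcal K=A\mathcal K=\operatorname{span}\{e_1\}$. Here $w=(0,1)^T$, so $E_k\le1$ for any definition of the angle. Since $y^Tx=0$, we have $F=0$ and $b=Ax=(N,N)^T$. The Sherman–Morrison formula gives

$$A^{-1}-B^{-1}=\frac1{N+2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad G=\frac{2}{N+2}\cdot\sqrt2\,N<\sqrt8 .$$

On the other hand, $e_1^TBe_1=2$, so Method I gives $\hat x=(N/2,0)^T$. Then $c_1^2+c_2^2=\|x-\hat x\|^2=N^2/4+1$, and

$$\max_k|c_k|>\frac N{\sqrt8}>1+\sqrt8>\max_k\,(E_k+F+G).$$

Thus the first bound in (5) is false. Letting $N\to\infty$ shows that no constant multiple of it is true. The two sides of (12) are $1/2$ and $2/(N+2)$.

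In this example, a bound $|c_k|\le E_k+F+\varphi G$ for both $k$ requires $\varphi>N/8-1/\sqrt8$. Meanwhile,

$$\sqrt{\kappa(B)}\le\frac{\operatorname{tr}B}{\sqrt{\det B}}=\frac{N^2+N+2}{\sqrt{N(N+2)}}\le N+2 .$$

Hence the factor in (13) cannot be replaced by one of smaller order in $\kappa(B)$.

*Example 2 (the angle).* For $N>1$ and $\varepsilon>0$, take

$$A=B=\begin{pmatrix}1&0\\0&N\end{pmatrix},\qquad b^{(1)}=\begin{pmatrix}1\\ \varepsilon\end{pmatrix},\qquad x=\begin{pmatrix}-N\varepsilon\\1\end{pmatrix}.$$

After one CG step, the relative residual of the seed system is $(N-1)\varepsilon/(1+N\varepsilon^2)$. It meets any prescribed positive tolerance when $\varepsilon$ is small.

Since $Ax\perp b^{(1)}$, both methods give $\hat x=0$, and $w=x$. Also $F=\hat F=G=0$. For $q_1=e_1$ we find

$$|c_1|=N\varepsilon,\qquad E_1=\varepsilon\sqrt{\frac{1+N^2\varepsilon^2}{1+\varepsilon^2}} .$$

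Thus $|c_1|/E_1\to N$ as $\varepsilon\to0$, and both bounds in (5) fail.

Measuring the angle in the $A$-inner product does not repair them. The sine then equals $\sqrt N\varepsilon/\sqrt{1+N\varepsilon^2}$, and the ratio tends to $\sqrt N$. By contrast, $A\mathcal K$ is spanned by $(1,N\varepsilon)^T$, so $\tilde E_1=N\varepsilon$. Both (8) and (9) hold with equality for $k=1$.

## 5. Concluding remarks

The bounds (5) are false as printed, but the corrections (7) restore them with a proof of a few lines. The qualitative conclusion of [1] survives: a component of the error is small when its eigenvector is close to $A\mathcal K$ and the change of matrix is small in the sense of (8) or (9). Two limitations should be noted.

(i) The bound in Theorem 3.4 for the implemented recurrence carries a factor $\sqrt m$. We do not claim that this factor is necessary.

(ii) We have addressed the error immediately after the projection. The estimates in [1, Theorems 3.4 and 3.5] are derived there from (5), and we have not verified them in their printed form. Section 3.1 gives component bounds for the same two cases.

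## REFERENCES

[1] T. F. Chan and M. K. Ng, *Galerkin projection methods for solving multiple linear systems*, SIAM J. Sci. Comput., 21 (1999), pp. 836–850.

[2] T. F. Chan and W. L. Wan, *Analysis of projection methods for solving linear systems with multiple right-hand sides*, SIAM J. Sci. Comput., 18 (1997), pp. 1698–1721.

[3] E. S. Gawlik and A. J. Lew, *Supercloseness of orthogonal projections onto nearby finite element spaces*, arXiv:1408.4104, 2014.

[4] K. Kahl and H. Rittich, *The deflated conjugate gradient method: Convergence, perturbation and accuracy*, arXiv:1209.1963, 2012.

[5] B. N. Parlett, *A new look at the Lanczos algorithm for solving symmetric systems of linear equations*, Linear Algebra Appl., 29 (1980), pp. 323–346.

[6] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[7] Y. Saad, *On the Lanczos method for solving symmetric linear systems with several right-hand sides*, Math. Comp., 48 (1987), pp. 651–662.

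[8] C. Smith, A. Peterson, and R. Mittra, *A conjugate gradient algorithm for the treatment of multiple incident electromagnetic fields*, IEEE Trans. Antennas and Propagation, 37 (1989), pp. 1490–1493.

[9] K. M. Soodhalter, E. de Sturler, and M. Kilmer, *A survey of subspace recycling iterative methods*, arXiv:2001.10347, 2020.

[10] G. Strang, *Variational crimes in the finite element method*, in The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations, A. K. Aziz, ed., Academic Press, New York, 1972, pp. 689–710.
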